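# A memory staircase in disordered high-dimensional optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Urbani's model of disordered optimal control, $N$ noisy agents interact through a running cost with Gaussian random couplings. We ask how well they can be steered by a controller that stores only $B$ bits about these couplings. We consider $p$-body interactions, $p\ge2$, with a confining polynomial potential of degree larger than $p$ and the quadratic terminal cost of the original model. For large $N$, at every nonzero coupling strength, the best cost per agent is a staircase. It is flat for $N^k\ll B\ll N^{k+1}$, and it drops by a finite amount at each of the scales $N,N^2,\dots,N^p$. On the $k$-th plateau it equals the cost of tracking the best nominal trajectory when the interaction is replaced by its Taylor polynomial of order $k$ along that trajectory. The main tool is a bound on cumulant tensors of all orders in a Gaussian channel. For convex potentials we also compute the whole curve to second order in the coupling.

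## Introduction

A control law has to be stored before it can be used. In classical mean field control this is not a concern. When $N$ agents interact through their empirical density, a single-agent strategy copied $N$ times is, under standard assumptions, asymptotically optimal [1].

Urbani [2] introduced a model in which the agents interact through quenched random couplings. With the replica symmetric method he reduced the average optimal cost to a problem for one effective agent, and he proposed multi-body interactions as an extension. This reduction concerns the cost. The feedback that attains it still depends on all the couplings, of which there are of order $N^p$ for a $p$-body interaction. In practice such a feedback is replaced by a compressed one, for instance a local expansion around a nominal trajectory [3] or a neural network [4]. We therefore ask whether the controller also admits a dimensional reduction: what is the lowest cost that can be reached with $B$ bits?

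One might expect the cost to improve steadily with $\log B/\log N$. We find that it improves only at the integers $1,\dots,p$. For $p=4$, say, the best controllers with $N^{2.01}$ and $N^{2.99}$ bits are asymptotically equally good. Both are matched by storing a nominal trajectory and the second order expansion of the interaction along it. Both beat every controller with $N^{1.99}$ bits, and both fall short of the optimum. The lower bounds hold for any architecture and any amount of computation, and they do not assume replica symmetry.

The closest earlier results concern the naive mean field approximation. Basak and Mukherjee [5] showed that product measures give the correct free energy when the coupling matrix has squared Frobenius norm $o(N)$. Jain, Koehler and Risteski [6] found the sharp condition for multi-body interactions. Jackson and Lacker [7] proved an analogue in control, where distributed strategies are nearly optimal for convex costs with small cross derivatives. In our language these results concern the level $k=1$.

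On the plateaus $1<k<p$ the agents must be correlated, and we have to discard correlations of high order while keeping those of low order. We start from Eldan's decomposition of measures [8], in the Gaussian channel form of El Alaoui and Montanari [9], and extend its control of covariances to all cumulants. The expansion of a spin glass around a point, with nearly orthogonal fluctuations, is borrowed from Subag [10]. A different line of work [11] limits the rate at which the *state* is communicated to the controller. Here the state is fully observed, and it is the knowledge of the cost function that is limited.

Section I defines the model and states the results. Section II reduces them to a problem with averaged couplings. Section III identifies the plateaus, Section IV shows that they are distinct, and Section V computes the curve at weak coupling. We close with some open questions.

## I. A model of optimal control with limited memory

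The agents obey $dx_i=u_i\,dt+dW_i$ on $[0,T]$, with $x_i(0)=0$ and independent Brownian motions $W_i$. The control $u$ is non-anticipating, and the cost per agent is

$$
\frac1N\,E\Big[\int_0^T\Big(\tfrac12|u|^2+\sum_i\nu(x_i)+H(x)\Big)dt+\sum_i\phi(x_i(T))\Big].\tag{1}
$$

The interaction is

$$
H(x)=\frac{J}{\sqrt{p!\,N^{p-1}}}\sum_{i_1,\dots,i_p}g_{i_1\dots i_p}\,x_{i_1}\cdots x_{i_p},\tag{2}
$$

with independent standard Gaussian $g_{i_1\dots i_p}$.

**Standing assumptions.** We take $p\ge2$, $J>0$ and $\phi(x)=\frac12(x-1)^2$. The potential $\nu$ is a polynomial of even degree $q>p$ with positive leading coefficient.

For $p=2$ and $\nu=x^2/2+x^4/4!$ this is the example of [2], up to diagonal couplings of size $O(\sqrt{\log N/N})$.

We set $z_s=x(s)/\sqrt N$, $\lambda=J/\sqrt{p!}$ and $G=\lambda N^{-1/2}\,\mathrm{Sym}\,g$, so that $H/N=\langle G,z^{\otimes p}\rangle$. For a tensor $A$ we write $|A|$ for the Frobenius norm and $\|A\|=\sup_{|v_i|\le1}|\langle A,v_1\otimes\dots\otimes v_p\rangle|$. The symbol $\mathbb E$ includes the average over the disorder.

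If a control generates the path law $P$, then $\frac12E\int|u|^2\ge \mathrm{KL}(P\,|\,\mathbb W)$, where $\mathbb W$ is Wiener measure. Conversely, every $P$ of finite relative entropy is generated by a feedback that attains equality, its Föllmer drift [12]. We may therefore identify controllers with laws. For a symmetric coupling tensor $A$ the cost becomes

$$
\mathcal C(P;A)=\mathcal C_0(P)+\int_0^T\langle A,E_P\,z_s^{\otimes p}\rangle\,ds,\qquad 
\mathcal C_0(P)=r_{\rm free}+\frac1N\mathrm{KL}(P\,|\,P_0).\tag{3}
$$

Here $r_{\rm free}$ and $P_0=\pi^{\otimes N}$ are the optimal cost and law without interactions. We consider only laws with $\mathcal C_0(P)<\infty$.

A memory of $B$ bits selects one controller from a list $\mathcal A$ of at most $2^B$, fixed before the couplings are drawn. The best achievable cost is

$$
r_N(B)=\inf_{\#\mathcal A\le 2^B}\ \mathbb E\,\min_{P\in\mathcal A}\mathcal C(P;G).\tag{4}
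$$

This covers any program or network whose instance-dependent parameters fit in $B$ bits. Running time and working memory are unrestricted. The usual optimal cost is $r_N(\infty)=\mathbb E\min_P\mathcal C(P;G)$.

We now define the Taylor problem. Let $[z]=\sup_{s\ne t}|z_s-z_t|/|s-t|^{1/4}$, and let $K$ be the convex set of paths with $z_0=0$ and $[z]\le R$. Here $R$ is any sufficiently large constant, as specified in Section II. A law $P$ on $K$ *$\epsilon$-tracks* a path $m\in K$ if

$$
E_P\langle v,z_s-m_s\rangle^2\le\epsilon^2\quad\text{for all } s \text{ and all unit vectors } v.\tag{5}
$$

Every collective coordinate then follows the plan $m$, while individual agents may still fluctuate by order one. With $\Gamma_j(s)=E_P(z_s-m_s)^{\otimes j}$, expanding $H$ to order $k$ around $m$ gives

$$
\mathcal C^{(k)}(m,P;A)=\mathcal C_0(P)+\sum_{j=0}^k\binom pj\int_0^T\langle A,m_s^{\otimes(p-j)}\otimes\Gamma_j(s)\rangle\,ds .\tag{6}
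$$

We define $r_N^{(k)}(\epsilon)=\mathbb E\inf\mathcal C^{(k)}(m,P;G)$, where the infimum runs over all $\epsilon$-tracking pairs.

In what follows $B$ depends on $N$, and $a\ll b$ means $a/b\to0$. The constants $c,C>0$ depend only on $p,J,\nu,T,R$.

**Theorem 1 (the plateaus).**

(i) If $B\ll N$, then $r_N(B)\to r_{\rm free}$.

(ii) Let $1\le k\le p$ and $B\gg N^k$. If $k<p$, assume also $B\ll N^{k+1}$. Then for every $\epsilon\in(0,1]$,
$$
\limsup_{N\to\infty}\big|r_N(B)-r_N^{(k)}(\epsilon)\big|\le C\epsilon^{1/8}.
$$

(iii) If $B\gg N^p$, then $r_N(B)-r_N(\infty)\to0$.

Since $\epsilon$ is arbitrary, any two budgets in the same window give the same cost up to $o(1)$.

**Theorem 2 (every step is present).** There is $c>0$ such that, for every $1\le k\le p$ and every $B\ll N^k$,
$$
r_N(B+N^k)\le r_N(B)-c\quad\text{for all large }N.
$$

For the last result, let $m_0(s)$ and $\Sigma(s,s')$ be the mean and covariance of a single agent under $\pi$, and put

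$$
a_j=\frac1{j!\,(p-j)!}\int_0^T\!\!\int_0^T\big[m_0(s)m_0(s')\big]^{p-j}\,\Sigma(s,s')^j\,ds\,ds'.\tag{7}
$$

**Theorem 3 (the curve at weak coupling).** Suppose that $\nu$ is convex. Let $1\le k\le p$, $N^{k-1}\ll B\ll N^{k+1}$ and $k!\,B/N^k\to b\in[0,\infty]$. Then

$$
r_N(B)=r_{\rm free}-\frac{J^2}{2}\Big[\sum_{j=1}^{k-1}a_j+(1-4^{-b})\,a_k\Big]+\mathcal E_N(J),\tag{8}
$$

where $\limsup_N|\mathcal E_N(J)|=o(J^2)$ as $J\to0$.

## II. The structure of the argument

Let $f(A)=\min_P\mathcal C(P;A)$. A *message* is a function $M$ of $g$ taking at most $2^B$ values, and we write $\hat G=\mathbb E[G\mid M]$. The cost (3) is affine in the couplings, so the best controller given $M$ is the optimal one for $\hat G$. Hence

$$
r_N(B)=\inf_M\ \mathbb E\,f(\hat G).\tag{9}
$$

Below, $o(1)$ refers to $N\to\infty$ at fixed $\epsilon$, uniformly in $M$.

The law of $g$ given $M$ has average relative entropy at most $B\ln2$ with respect to the Gaussian law $\gamma$. Talagrand's inequality $W_2^2(\mu,\gamma)\le2\,\mathrm{KL}(\mu\,|\,\gamma)$ [13] thus gives a standard Gaussian tensor $g'$, independent of $M$, with

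$$
\mathbb E|g-g'|^2\le2B\ln2,\qquad\text{and consequently}\qquad \mathbb E|\hat G|^2\le CB/N.\tag{10}
$$

The main task is to show that a tensor with $|\hat G|^2\ll N^k$ cannot profit from correlations of order larger than $k$. We first collect some a priori bounds.

A net argument gives $\mathbb E\|G\|\le C$, and $\|G\|$ is a $\lambda/\sqrt N$-Lipschitz function of $g$. Set $L=1+\sup_N\mathbb E\|G\|$. By Gaussian concentration and Jensen's inequality, $\mathbb E(\|\hat G\|-L+1)_+^n\to0$ for every $n\ge1$. So $\|\hat G\|$ has bounded moments, and $\|\hat G\|\le L$ with probability $1-o(1)$. We call such values of $M$ *good*.

Since $N^{-1}\sum_i x_i^q\ge|z|^q$ and $q>p$, Young's inequality gives

$$
\frac1N\sum_i\nu(x_i)-\|A\|\,|z|^p\ \ge\ \frac cN\sum_ix_i^q-C(1+\|A\|)^q .\tag{11}
$$

Together with the trial law $P_0$, this shows that $|f(A)|\le C(1+\|A\|)^q$.

The minimizer $P_A$ has density proportional to $\exp(-N\int\langle A,z_s^{\otimes p}\rangle ds)$ with respect to $P_0$, and
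$$
\mathcal C(P;A)=f(A)+N^{-1}\mathrm{KL}(P\,|\,P_A).
$$
If $\|A\|\le L$, then (11) gives $dP_A/d\mathbb W\le e^{CN}$. Moreover $N[z]^2\le\sum_i[x_i]^2$, and $[x_i]^2$ has an exponential moment under $\mathbb W$ by Fernique's theorem. Therefore

$$
P_A([z]>t)\le e^{-N(c't^2-C')}\qquad(\|A\|\le L),\tag{12}
$$

with $c',C'$ independent of $R$. We take $R$ so large that the right side is at most $e^{-N}$ at $t=R$, and that $\rho=RT^{1/4}\ge1$. Paths in $K$ satisfy $|z_s|\le\rho$. Conditioning $P_A$ on $K$ raises its cost by $o(1)$.

For large $N$ the law $P_0(\cdot\mid K)$ $\epsilon$-tracks its own mean. The infimum defining $r_N^{(k)}(\epsilon)$ is therefore at most $C(1+\|G\|)$ in absolute value. Consequently events of probability $o(1)$ may be discarded, both there and in (9).

Finally, let $w,w'$ be independent copies of $z_s-m_s$ for an $\epsilon$-tracking pair. Then $|\Gamma_j|^2=E\langle w,w'\rangle^j$, and (5) yields

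$$
|\Gamma_j(s)|\le(2\rho)^{j-1}\epsilon\qquad(j\ge2).\tag{13}
$$

Theorem 1(i) is now immediate. The concave function $f$ is bounded on $\{\|A\|\le2\}$, hence Lipschitz on $\{\|A\|\le1\}$, uniformly in $N$. If $B\ll N$, then $\mathbb E\|\hat G\|\le\mathbb E|\hat G|\to0$ by (10), and $f(0)=r_{\rm free}$.

## III. The cumulant approach

### A. Two estimates on tensors

The first estimate says that, after a noisy observation, each additional order of a cumulant costs one factor of the noise-to-signal amplitude. Nothing is assumed about the prior except bounded support.

**Lemma 4.** Let $z$ be a random vector in $\mathbb R^N$ with $|z|\le\rho$, and let $y'$ be any other random variable. Let $y=\sqrt\tau z+\zeta$, where $\zeta$ is standard Gaussian and independent of $(z,y')$. Write $\mu_j$ and $\kappa_j$ for the $j$-th moment and cumulant tensors of $z$ given $(y,y')$. Then, for $i\ge0$ and $j\ge1$,

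$$
\big|E[\mu_i\otimes\kappa_j]\big|\le\sqrt{(j-1)!}\;\rho^{\,i+1}\,\tau^{-(j-1)/2},\qquad E|\kappa_2|^2\le\rho^3\tau^{-1/2}.\tag{14}
$$

*Proof.* The posterior is the law of $z$ given $y'$, tilted by $\exp(\sqrt\tau\langle y,z\rangle-\tau|z|^2/2)$. Hence $\kappa_j=\tau^{-(j-1)/2}\nabla_y^{j-1}\kappa_1$.

For a bounded function $h$ with bounded derivatives, the Hermite expansion reads $Eh(\zeta)^2=\sum_n|E\nabla^nh(\zeta)|^2/n!$. Apply it to each coordinate of $\zeta\mapsto\kappa_1(\sqrt\tau z+\zeta,y')$ and sum over coordinates. Since $|\kappa_1|\le\rho$, we get
$$
\big|E[\kappa_j\mid z,y']\big|\le\sqrt{(j-1)!}\;\rho\,\tau^{-(j-1)/2}.
$$
The tower property, used twice, gives
$$
E[\mu_i\otimes\kappa_j]=E[z^{\otimes i}\otimes\kappa_j]=E\big[z^{\otimes i}\otimes E[\kappa_j\mid z,y']\big],
$$
which proves the first bound.

For the second, note that $\kappa_2$ is positive semidefinite and $\mu_2=\kappa_2+\kappa_1^{\otimes2}$. Thus
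$$
E|\kappa_2|^2\le E\langle\mu_2,\kappa_2\rangle=E\big\langle z^{\otimes2},E[\kappa_2\mid z,y']\big\rangle\le\rho^3\tau^{-1/2}.\qquad\square
$$

To pass from cumulants to moments we must control products of several fluctuating factors. Let $\mathcal T_\epsilon$ be the set of $p$-tensors $A_1\otimes\dots\otimes A_\ell$ with two properties. Each $A_i$ lies in the convex hull of $\{v^{\otimes n_i}:|v|\le2\rho\}$ for some $n_i\ge1$, and at least two factors satisfy $|A_i|\le(2\rho)^p\epsilon$. Define the seminorm $\|A\|_\epsilon=\sup_{S\in\mathcal T_\epsilon}|\langle A,S\rangle|$.

**Lemma 5.** We have $\mathbb E\|\hat G\|_\epsilon\le\mathbb E\|G\|_\epsilon\le C\epsilon$.

*Proof.* The first inequality is Jensen's. For the second we follow the usual proof of Chevet's inequality [14]. Fix the orders $n_i$ and the positions of two small factors; there are boundedly many choices. Any $\ell-1$ of the factors include a small one, so telescoping gives
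$$
\Big|\bigotimes_iA_i-\bigotimes_iA_i'\Big|^2\le C\epsilon^2\sum_i|A_i-A_i'|^2 .
$$
Symmetrization is a contraction. By the Sudakov–Fernique inequality,
$$
\mathbb E\sup\Big\langle G,\bigotimes_iA_i\Big\rangle\le\frac{C\epsilon}{\sqrt N}\sum_i\mathbb E\sup_{|v|\le2\rho}\langle g^{(i)},v^{\otimes n_i}\rangle\le C\epsilon ,
$$
where the $g^{(i)}$ are independent standard Gaussian tensors. The index set contains $0$, so the absolute value costs at most a factor of two. $\square$

### B. No controller beats the Taylor expansion

We show that, if $B\ll N^{k+1}$ or $k=p$,

$$
r_N^{(k)}(\epsilon)\le\mathbb Ef(\hat G)+C\epsilon+o(1).\tag{15}
$$

Choose $d$ with $2R(T/d)^{1/4}\le\epsilon/2$, and set $s_a=aT/d$ and $\tau=\epsilon N/d$. Given a good $M$, draw $z$ from $P_{\hat G}(\cdot\mid K)$, conditionally independently of $g$. Observe
$$
y_a=\sqrt\tau\,z_{s_a}+\zeta_a,\qquad a=1,\dots,d,
$$
with independent standard Gaussian $\zeta_a$. Let $P^y$ be the posterior law of the path, and let $m\in K$ be its mean.

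Averaging over $y$ recovers the prior, so the interaction term in (3) is unchanged on average. The relative entropy increases by the mutual information between $z$ and $y$, which is at most $d\tau\rho^2/2$. Therefore

$$
E_y\,\mathcal C(P^y;\hat G)\le f(\hat G)+C\epsilon+o(1).\tag{16}
$$

Apply Lemma 4 at time $s_a$, with $y'$ the remaining observations. With probability $1-o(1)$ we have $|\kappa_2|\le\epsilon^2/4$ at all $d$ times. Since $z-m$ varies by at most $\epsilon/2$ on each interval of the grid, $P^y$ then $\epsilon$-tracks $m$.

The difference $\mathcal C(P^y;\hat G)-\mathcal C^{(k)}(m,P^y;\hat G)$ consists of the terms of the binomial expansion (6) with $j>k$. Replacing their time integrals by Riemann sums on the grid costs $C\epsilon$.

Fix a grid time and $j>k$, so that $j\ge2$. Here $\Gamma_1=0$. Up to permutations of indices, $\kappa_j$ equals $\Gamma_j$ plus a linear combination of products of two or more $\Gamma_i$ with $i\ge2$. Likewise $\mu_{p-j}$ equals $m^{\otimes(p-j)}$ plus terms that contain one such $\Gamma_i$. By (13), on the tracking event,
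$$
\mu_{p-j}\otimes\kappa_j-m^{\otimes(p-j)}\otimes\Gamma_j
$$
is thus a bounded linear combination of permuted elements of $\mathcal T_\epsilon$. As $\hat G$ is symmetric, Lemma 4 gives

$$
\big|E_y\langle\hat G,m^{\otimes(p-j)}\otimes\Gamma_j\rangle\big|\le C\,|\hat G|\,\tau^{-(j-1)/2}+C\|\hat G\|_\epsilon+o(1).\tag{17}
$$

By (10), the first term has average at most $C_\epsilon\sqrt{B/N^{j}}$. This vanishes because $j\ge k+1$, and it is the origin of the integer exponents. By Lemma 5, the second term has average at most $C\epsilon$.

Combining (16) and (17), we obtain
$$
\mathbb E\big[\mathbf 1_{\rm good}\,\mathcal C^{(k)}(m,P^y;\hat G)\big]\le\mathbb Ef(\hat G)+C\epsilon+o(1).
$$
Given $M$, the pair $(m,P^y)$ is independent of $g$, and $\mathcal C^{(k)}$ is affine in the couplings. We may therefore replace $\hat G$ by $G$ on the left. On the tracking event the pair is admissible for $r_N^{(k)}(\epsilon)$. Off that event we use $\mathcal C^{(k)}\ge r_{\rm free}-C\|G\|$. This proves (15).

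For $k=p$ there are no terms with $j>k$, so (15) also holds with $M=g$.

### C. Storing the Taylor coefficients

We now show that, for some constant $C_\epsilon$,

$$
r_N(C_\epsilon N^k)\le r_N^{(k)}(\epsilon)+C\epsilon^{1/8}+o(1).\tag{18}
$$

Take $d=\lceil\epsilon^{-1/2}\rceil$ and $s_a=aT/d$. A *skeleton* $\mathbf n=(n_1,\dots,n_d)$ is a sequence of points in a fixed minimal $\epsilon$-net of the ball of radius $\rho$. There are at most $e^\Lambda$ skeletons, where $\Lambda=Nd\ln(3\rho/\epsilon)$. Let $\mathcal P(\mathbf n)$ be the set of laws that $\epsilon$-track some $m$ with $|m_{s_a}-n_a|\le\epsilon$ for all $a$. We discard the skeletons for which this set is empty.

Let $\Pi$ be the orthogonal projector on the span of the $n_a$. Expand $(\Pi+\Pi^\perp)^{\otimes p}$, and let $Q$ be the sum of the terms with at most $k$ factors $\Pi^\perp$. Then $Q$ is an orthogonal projector of rank at most $(2d)^pN^k$. The tensor $Qg$ determines the derivatives of $H$ up to order $k$ along the skeleton.

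For $P\in\mathcal P(\mathbf n)$ and an associated $m$, (5) gives $E_P|\Pi z_{s_a}-m_{s_a}|\le\epsilon(\sqrt d+1)$. At a grid time, $E_P[(\Pi z)^{\otimes(p-j)}\otimes(\Pi^\perp z)^{\otimes j}]$ therefore differs from $m^{\otimes(p-j)}\otimes\Gamma_j$ by a mixture of rank-one tensors of total norm at most $C\epsilon\sqrt d$. Put $S(P)=\frac Td\sum_aE_Pz_{s_a}^{\otimes p}$. Riemann sums have error $O(d^{-1/4})$, so with (13) we find

$$
\begin{aligned}
|\mathcal C(P;G)-\mathcal C_0(P)-\langle G,S(P)\rangle|&\le C\|G\|\epsilon^{1/8},\\
|\mathcal C^{(k)}(m,P;G)-\mathcal C_0(P)-\langle G,QS(P)\rangle|&\le C\|G\|\epsilon^{1/8},\\
|(1-Q)S(P)|&\le C\epsilon\sqrt d .
\end{aligned}\tag{19}
$$

Write $Qg$ in a fixed orthonormal basis of the range of $Q$, and round each coordinate to the nearest multiple of $\epsilon$. Call the result $\tilde g$. To each pair $(\mathbf n,\tilde g)$ assign a law $P^*\in\mathcal P(\mathbf n)$ that minimizes
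$$
\mathcal C_0(P)+\lambda N^{-1/2}\langle\tilde g,S(P)\rangle
$$
to within $\epsilon$.

The skeleton will be chosen as a function of $g$, so two errors have to be bounded uniformly:
$$
\Delta_1=N^{-1/2}\max_{\mathbf n}\|\tilde g-Qg\|,\qquad 
\Delta_2=N^{-1/2}\max_{\mathbf n}|\langle g,(1-Q)S(P^*)\rangle| .
$$

For a fixed skeleton, the rounding errors are independent, symmetric and bounded by $\epsilon$. Their pairing with a unit tensor is thus sub-Gaussian with parameter $\epsilon$. The norm $\|\cdot\|$ is controlled by $e^{CN}$ such pairings, so $\mathbb E\Delta_1\le C\epsilon\sqrt{\Lambda/N}$.

Again for a fixed skeleton, $P^*$ depends only on $Qg$, which is independent of $(1-Q)g$. By (19), the pairing in $\Delta_2$ is conditionally Gaussian with standard deviation at most $C\epsilon\sqrt d$. Hence $\mathbb E\Delta_2\le C\epsilon\sqrt{d\Lambda/N}$. Both expectations are at most $C\epsilon^{1/8}$.

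Now take any $\epsilon$-tracking pair $(m,P)$, and a skeleton within $\epsilon$ of $m$ at the grid times. By (19) and the choice of $P^*$,
$$
\mathcal C(P^*;G)\le\mathcal C^{(k)}(m,P;G)+C(1+\|G\|)\epsilon^{1/8}+C(\Delta_1+\Delta_2).
$$

It remains to count the controllers. By Gaussian concentration and a union bound, with probability $1-o(1)$ we have $|\tilde g|^2\le C_\epsilon N^k$ for all skeletons. The number of lattice points in this ball is at most
$$
e^{C_\epsilon N^k}\Big(\sum_{l\in\mathbb Z}e^{-\epsilon^2l^2}\Big)^{\operatorname{rank}Q}=e^{O_\epsilon(N^k)}.
$$
We put the corresponding laws $P^*$ in the list, for all skeletons, and add $P_0$ for the exceptional event. This proves (18).

Equations (9), (15) and (18) give Theorem 1(ii). Taking $k=p$ and $M=g$ in (15) gives Theorem 1(iii). $\square$

## IV. The height of the steps

To prove Theorem 2 we start from the best controller for a message $M$ with $B\ll N^k$, and improve it using $N^k$ further bits. Given a good $M$, let $(x,u,W)$ be the optimally controlled process for $\hat G$, conditionally independent of $(g,g')$. We write $E$ for the expectation given $M$. By (11) and (12),

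$$
\frac1NE\int_0^T\Big(|u|^2+\sum_ix_i^q\Big)dt\le C,\qquad E[z]^n\le C_n\ \text{ for all }n.\tag{20}
$$

### A. The mean position does not vanish

Let $\bar e=(1,\dots,1)/\sqrt N$, $\bar x(s)=\langle\bar e,z_s\rangle$ and $\bar m(s)=E\bar x(s)$. Add $\eta\dot\theta(s)$ to every $u_i$, where $\theta$ is smooth and $\theta(0)=0$. Optimality at $\eta=0$ gives
$$
\int_0^T(\dot\theta\,\dot{\bar m}+\theta F)\,ds+\theta(T)(\bar m(T)-1)=0,
$$
where
$$
F=E\Big[\frac1N\sum_i\nu'(x_i)+p\langle\hat G,\bar e\otimes z^{\otimes(p-1)}\rangle\Big].
$$
Thus $\ddot{\bar m}=F$ and $\dot{\bar m}(T)+\bar m(T)=1$.

By (20), $\bar m$ is bounded, and $F$ is bounded in $L^{q/(q-1)}$. So $\bar m$ lies in a fixed compact subset of $C^1[0,T]$, which the boundary condition keeps away from $0$. It follows that $|\bar m|\ge c_1$ on some interval of length $c_1$, with $c_1>0$ independent of $N$ and $M$.

For small $\delta$, averaging gives a time $t\in[k\delta,T-\delta]$ in this interval such that $N^{-1}E\int_{t-k\delta}^t|u|^2\le C\delta$. For $1\le l<k$, let
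$$
Z_l=\frac{W(t-(l-1)\delta)-W(t-l\delta)}{\sqrt\delta},\qquad\text{and set}\qquad
\chi_s=\bar x(s)^{p-k}\prod_{l=1}^{k-1}\frac{\langle x(s),Z_l\rangle}N .
$$

Write $x(t)$ as $x(t-k\delta)$ plus its drift and noise increments. This shows that
$$
E\big|\langle x(t),Z_l\rangle/N-\sqrt\delta\big|\le C\delta+o(1).
$$
Hence all the factors $\langle x(t),Z_l\rangle/N$ exceed $\sqrt\delta/2$, except with probability $C\sqrt\delta+o(1)$. By the Paley–Zygmund inequality, $|\bar x(t)|\ge c_1/2$ with a probability bounded below independently of $\delta$. Fixing $\delta$ small enough, we get $E|\chi_t|\ge2c_2$ for some $c_2>0$.

By (20), $E|\chi_s-\chi_t|\le C|s-t|^{1/4}$. With $\omega=\operatorname{sgn}\chi_t$, there is therefore a fixed $\delta'\in(0,\delta]$ such that

$$
E[\omega\chi_s]\ge c_2\qquad(t\le s\le t+\delta').\tag{21}
$$

### B. A feedback of degree $k-1$

With $g'$ as in (10) and $e_i$ the standard basis, we store the $N^k$ signs
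$$
\sigma_{i_1\dots i_k}=\operatorname{sgn}\big\langle g',e_{i_1}\otimes\dots\otimes e_{i_k}\otimes\bar e^{\otimes(p-k)}\big\rangle .
$$
They are independent and uniform, and they are independent of $(M,x,u,W)$. Let $Z_I$ denote the entries of $Z_1\otimes\dots\otimes Z_{k-1}$; for $k=1$ there is a single entry, equal to $1$. Define
$$
v_i=-\omega\,N^{-(k-1)/2}\sum_I\sigma_{iI}Z_I ,
$$
and put $\omega=0$ and $v=0$ when $M$ is not good. The vector $v$ is known at time $t$. By Khintchine's inequality, all moments of $v_i$ are bounded.

Let $\theta\ge0$ be a smooth bump of fixed shape and unit integral, supported in $(t,t+\delta')$. The control $u+\eta\dot\theta v$ is non-anticipating and generates the path $x+\eta\theta v$. It is specified by $(M,\sigma)$, that is, by $B+N^k$ bits. Selecting it with the help of $g'$ is allowed, since the minimum in (4) can only be smaller.

We expand its average cost in $\eta\in(0,1]$. The term of order zero is $\mathbb Ef(\hat G)$, and the terminal cost is unchanged. By (20) and Hölder's inequality, the terms of order two and higher total at most $C\eta^2$. The first order terms coming from $|u|^2$ and $\nu$ are linear in $\sigma$, so they average to zero. What remains is $\eta\mathcal I$, where
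$$
\mathcal I=\frac{\lambda p}N\,\mathbb E\langle\mathrm{Sym}\,g,Y\rangle,\qquad 
Y=\mathbb E[v\otimes X\mid M,\sigma],\qquad X=\int\theta(s)\,z_s^{\otimes(p-1)}ds .
$$

The variables $Z_I$ are orthonormal. Averaging over $\sigma$ and then using Bessel's inequality,
$$
\mathbb E|Y|^2=N^{2-k}\,\mathbb E\sum_I\big|E[\omega Z_IX]\big|^2\le CN^{2-k}.
$$
By (10), replacing $g$ with $g'$ thus changes $\mathcal I$ by at most $C\sqrt{B/N^k}=o(1)$.

The average over $g'$ is explicit, because $\mathbb E[\sigma_{iI}\,g']=\sqrt{2/\pi}\;e_i\otimes e_I\otimes\bar e^{\otimes(p-k)}$. For any vectors $b_2,\dots,b_p$ we have
$$
\sum_i\big\langle e_i\otimes b_2\otimes\dots\otimes b_p,\ p\,\mathrm{Sym}(e_i\otimes z^{\otimes(p-1)})\big\rangle=(N+p-1)\prod_{l=2}^p\langle b_l,z\rangle .
$$
Taking for the $b_l$ the vectors $Z_1,\dots,Z_{k-1},\bar e,\dots,\bar e$ and using (21), we obtain
$$
\mathcal I=-\lambda\sqrt{2/\pi}\;\mathbb E\int\theta(s)\,\omega\chi_s\,ds+o(1)\le-c_3+o(1)
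$$
for some $c_3>0$.

The new average cost is therefore at most $\mathbb Ef(\hat G)-c_3\eta+C\eta^2+o(1)$. A small fixed $\eta$, together with (9), proves Theorem 2. $\square$

## V. The weak coupling limit

In this section $\nu$ is convex and $J\le1$. We take $L$ and $R$ to be their values at $J=1$, and we call $M$ good when $\|\hat G\|\le JL$. The constants are now independent of $J$.

### A. Expansion of the cost

Write $\hat g=\mathbb E[g\mid M]$ and $S=\int_0^Tz_s^{\otimes p}ds$. We claim that, uniformly in $M$,

$$
\mathbb Ef(\hat G)=r_{\rm free}-\frac{\lambda^2}2\,\mathbb E\operatorname{Var}_{P_0}\langle\hat g,S\rangle+o(J^2)+o(1),\tag{22}
$$

where the term $o(J^2)$ is uniform in $N$.

Let $\psi$ be smooth and compactly supported, with $0\le\psi\le1$ and $\psi=1$ on $[0,\rho^2]$. Set
$$
h(x)=N\psi(|z|^2)\langle\hat G,z^{\otimes p}\rangle,\qquad\Phi=\int_0^Th(x(s))\,ds .
$$
The cutoff changes nothing on $K$, and (11) and (12) hold with it as well. For good $M$ we thus have
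$$
f(\hat G)=r_{\rm free}-N^{-1}\ln E_{P_0}e^{-\Phi}+o(1),\qquad|\nabla h|\le CJ\sqrt N,\qquad\|\nabla^2h\|_{\rm op}\le CJ .
$$

Under $\pi$ an agent obeys $dx=\beta(t,x)\,dt+dW$, where $\beta$ is the logarithmic derivative of the one-body Feynman–Kac integral. Both $\beta$ and $\partial_x\beta$ are continuous, and $\partial_x\beta\le0$ by Prékopa's theorem. The solution map $\Psi:W\mapsto x$ is therefore Fréchet differentiable and $2$-Lipschitz in the supremum norm. We let it act on each coordinate.

The Boué–Dupuis formula [15], valid for bounded measurable functionals, gives
$$
-\ln E_{P_0}e^{-\Phi}=\inf_{v\ \rm adapted}E\Big[\tfrac12\sum_i|v_i|^2+\Phi\circ\Psi\Big(W+\int_0^\cdot v\Big)\Big],
$$
where $|v_i|$ is the norm in $L^2[0,T]$. By the gradient bound, we may restrict the infimum to $E\sum_i|v_i|^2\le CJ^2N$.

Let $\varrho_i$ be the supremum, over $0<|v_i|\le\sqrt J$, of the error in linearizing $\Psi$ at $W_i$, divided by $|v_i|$. The $\varrho_i$ are identically distributed and bounded, and they tend to $0$ as $J\to0$. Let $F_i=\int|\partial_ih|\,ds$ along the unperturbed path. The error in linearizing $\Phi\circ\Psi$ is at most

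$$
CJ\sum_i|v_i|^2+\sum_iF_i\,|v_i|\,\big(\varrho_i+C\,\mathbf 1_{\{|v_i|>\sqrt J\}}\big).\tag{23}
$$

With $G$ in place of $\hat G$, the derivative $\partial_ih(x)$ is a centered Gaussian of variance at most $CJ^2$, for every $x$. The unperturbed path is independent of $g$, so Jensen's inequality gives $\mathbb EF_i^4\le CJ^4$. By Chebyshev's inequality, the expected fraction of indices with $|v_i|>\sqrt J$ is at most $CJ$. Hölder's inequality with exponents $(4,2,4)$ now bounds the average of (23) by
$$
CNJ^2\big[J^{1/4}+(E\varrho_1^4)^{1/4}\big]=N\,o(J^2).
$$

By the Clark–Ocone formula, the linear term has expectation $E\int\langle\alpha,v\rangle\,dt$. Here $\alpha$ is adapted and $E\int|\alpha|^2dt=\operatorname{Var}_{P_0}\Phi\le CN\|\hat G\|^2$. The linearized problem is minimized at $v=-\alpha$, with value $E_{P_0}\Phi-\frac12\operatorname{Var}_{P_0}\Phi$.

The first of these two terms is linear in $\hat G$ and averages to zero. In the second the cutoff can be removed, since $P_0(K^c)\le e^{-N}$. Values of $M$ that are not good contribute $o(1)$. This proves (22).

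### B. Allocating the bits

We now diagonalize the variance in (22). Under $P_0$ we have $z_s=m_0(s)\bar e+w_s$, where $w$ has independent centered coordinates with covariance $\Sigma/N$.

For any random tensor $Y$ independent of $g$, Jensen's inequality gives $\mathbb E\langle\hat g,Y\rangle^2\le E|Y|^2$. We may therefore change $S$ by terms whose mean square norm vanishes.

Apply to both $g$ and $z$ the reflection that exchanges $\bar e$ and $e_1$. It preserves the law of $g$, and it differs from the identity by a matrix of rank one. So it maps $z_s$ to $(m_0,w_2,\dots,w_N)$, up to an error $O(N^{-1/2})$ in every moment. Next, delete the entries of $S$ in which an index larger than $1$ is repeated. Their mean square norm is $O(1/N)$.

What is left is $\sum_I\xi_I\,t_I$, over the sets $I\subset\{2,\dots,N\}$ of size $j\le p$, with
$$
\xi_I=\sqrt{\frac{p!}{(p-j)!}}\int_0^Tm_0^{\,p-j}\prod_{i\in I}w_i\,ds .
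$$
Here $t_I$ is the normalized indicator of the index strings that contain each element of $I$ once and equal $1$ elsewhere.

The $t_I$ are orthonormal, so the $\gamma_I=\langle g,t_I\rangle$ are independent standard Gaussians. The $\xi_I$ are uncorrelated, $\xi_\emptyset$ is constant, and $\lambda^2\operatorname{Var}\xi_I=J^2a_j\,j!/N^j$ for $j\ge1$. Therefore

$$
\lambda^2\,\mathbb E\operatorname{Var}_{P_0}\langle\hat g,S\rangle=J^2\sum_{j=1}^pa_j\,U_j+o(1),\qquad 
U_j=\binom{N-1}{j}^{-1}\sum_{\#I=j}\mathbb E\big(\mathbb E[\gamma_I\mid M]\big)^2 .\tag{24}
$$

By Shannon's theorem [16], describing $n$ independent standard Gaussians with $B$ bits leaves a mean square error of at least $4^{-B/n}$ per variable. This error is attained asymptotically when $n\to\infty$ and $B/n$ converges.

It follows that $U_j\le1$ for $j<k$, that $U_k\le1-4^{-b}+o(1)$, and that $U_j=o(1)$ for $j>k$. These bounds can be reached together. We spend $\sqrt{BN^{k-1}}$ bits on each block $j<k$, which is both $\gg N^{k-1}$ and $\ll B$, and the remaining bits on block $k$. With (9), (22) and (24), this proves Theorem 3. $\square$

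For $p=k=2$ and $b=\infty$, the gain in (8) is $\frac{J^2}4\iint(D^2-F^2)$, with $F(s,s')=m_0(s)m_0(s')$ and $D=F+\Sigma$. This agrees with the expansion to order $J^2$ of the replica symmetric cost in [2]. Equation (8) splits that gain in two. The part $\frac{J^2}2\iint F\Sigma$ is acquired at the scale of $N$ bits, and the part $\frac{J^2}4\iint\Sigma^2$ at the scale of $N^2$ bits.

## VI. Conclusions and Perspectives

We have determined on which scales memory is useful for the control of agents with Gaussian $p$-body interactions. The useful information comes in $p$ layers, one for each order of the expansion around a nominal trajectory, and the $k$-th layer takes of order $N^k$ bits. Between these scales no representation of the feedback improves on the Taylor expansion. In particular, reaching the optimal cost requires a controller at least comparable in size to the coupling tensor, whether or not that cost can be computed from a single effective agent.

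Several questions remain open. Theorem 1 compares two quantities at the same $N$, and we have not shown that the plateau heights converge as $N\to\infty$ at fixed $J$. It would be natural to look for an effective agent for each truncated problem (6). We have obtained the shape of the steps only at weak coupling. Finally, the controller of Section III C is short to describe but may be slow to compute, and we do not know which plateaus can be reached in polynomial time.
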